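# INDUCTIVE INFERENCE OF FUNCTIONS WITH A WEAK RANDOM GENERATOR

Claude

*Autonomous unpublished manuscript*

**Abstract.** A strategy reads the values of a function $f$ from a numbering $\tau$ of total functions and has to converge to a $\tau$-index of $f$. Podnieks proved that with a fair coin the exact estimate for the number of mind changes on $\tau_n$ is $(1+o(1))\ln n$. We ask how far the assumption on the coin can be relaxed. Fix a rational $0<\alpha<1$, and let the bits come from an unknown generator whose first $\ell$ bits have min-entropy at least $\alpha\ell-O(1)$. For computable strategies that are given an upper bound $N$ on the index, the exact estimate becomes $(c(\alpha)+o(1))\ln N$, where
$$c(\alpha)=\min\Big\{\frac{z-\alpha}{\ln z}\ :\ 1<z\le \alpha^{-\alpha/(1-\alpha)}\Big\}>1 .$$
For $\alpha=1/2$ this is $(\frac32+o(1))\log_2N$. When no bound is given, the best constant lies between $c(\alpha)$ and $4c(\alpha)$, and it tends to 1 as $\alpha\to1$.

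## 1. Definitions and Results

Let $\tau=(\tau_1,\tau_2,\dots)$ be a numbering of total functions. A **strategy** reads a function $f$ and an infinite binary sequence $\omega$, and prints hypotheses $h_0,h_1,\dots$. The hypothesis $h_t$ depends on $f(0),\dots,f(t)$ and on finitely many bits of $\omega$. The strategy **identifies** $f$ if the sequence of hypotheses is infinite and converges to a $\tau$-index of $f$. A **mind change** is a step with $h_t\ne h_{t+1}$. An **informed** strategy also receives a number $N$, and is responsible only for $\tau_1,\dots,\tau_N$.

A **generator** is a probability distribution $\mu$ of $\omega$. We write $[\sigma]$ for the set of sequences starting with the string $\sigma$, and $\lambda$ for the fair coin. Finite unions of sets $[\sigma]$ are called clopen. A generator has **rate $\alpha$**, with constant $A$, if
$$\mu[\sigma]\le A\,2^{-\alpha|\sigma|}\quad\text{for all }\sigma .$$
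Its bits may be dependent, and long stretches of them may be determined by the earlier ones. The strategy does not know $\mu$. Throughout the paper $\alpha\in(0,1)$ is rational.

Deterministic computable strategies need a number of mind changes linear in $n$ (see [Ba 74], [FBP 91]). Podnieks [Po] showed that a fair coin reduces this to $\ln n+O(\sqrt{\ln n}\,\ln\ln n)$, with probability tending to 1, and that the leading term is optimal. We know of no earlier estimates for this problem with weak generators.

Weak generators have been studied in other settings. They suffice for decision problems, where one takes the majority of many runs [Zu 96], and they do not suffice for many cryptographic tasks [DOPS 04]. Voting does not apply directly here, since different runs may converge to different correct indices. Generators that supply fresh entropy in every short block [SV 86], [CG 88] can be condensed deterministically [DMOZ 23], but rate $\alpha$ gives no such guarantee.

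Put $z_*=\alpha^{-\alpha/(1-\alpha)}$, so that $1<z_*<e$. Call $z$ **admissible** if $1<z\le z_*$, or equivalently if $z>1$ and $z^{1/\alpha}\le z/\alpha$. Let $c(\alpha)$ be the minimum of $(z-\alpha)/\ln z$ over admissible $z$.

**THEOREM 1.** For every numbering $\tau$ there is an informed strategy with the following properties, for all $N\ge3$ and $n\le N$.

a) It identifies $\tau_n$ for every $\omega$.

b) With any generator of rate $\alpha$ and constant $A$, it makes at most $c(\alpha)\ln N+O(\ln\ln N)$ mind changes on $\tau_n$, except with probability $O(A/\ln N)$.

The implied constants depend only on $\alpha$. The strategy is computable if $\tau$ is.

**THEOREM 2.** There are a computable numbering $\tau$ and a generator $\mu$ of rate $\alpha$, with $A=1$, such that the following holds. Let $M$ be a computable strategy, informed or not, that identifies the functions of $\tau$ with probability 1 when it uses the fair coin. Then there is an increasing sequence $\{n_j\}$ such that $M$, using $\mu$, makes at least $(c(\alpha)-o(1))\ln n_j$ mind changes on $\tau_{n_j}$ with probability tending to 1. (An informed $M$ is given the least power of two that is at least $n_j$.)

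The fair coin has rate $\alpha$, so every strategy that is correct for all generators of rate $\alpha$ satisfies the correctness assumption of Theorem 2.

**THEOREM 3.** For every numbering $\tau$ there is an uninformed strategy, computable if $\tau$ is, that identifies every $\tau_n$ for every $\omega$ and has the following property. With any generator of rate $\alpha$, it makes at most $(C+o(1))\ln n$ mind changes on $\tau_n$ with probability tending to 1. One can take

a) $C=4c(\alpha)$, or

b) $C=1+O((1-\alpha)^{1/3})$, for $\alpha$ near 1.

Thus a logarithmic estimate survives at every positive rate, while the estimate $\ln n$ fails at every rate below 1.

The constant has two regimes. Let
$$I(x)=x\ln x-x+1 .$$
The derivative of $(z-\alpha)/\ln z$ has the sign of $I(z)-(1-\alpha)$. As $\alpha$ grows from 0 to 1, $z_*$ grows from 1 to $e$. So the equation $I(z_*)=1-\alpha$ has a unique root $\alpha_0\approx0.554$, and:

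- for $\alpha\ge\alpha_0$, $c(\alpha)$ is the root $c>1$ of $I(c)=1-\alpha$;
- for $\alpha<\alpha_0$, $c(\alpha)=(z_*-\alpha)/\ln z_*$.

In particular, $c(1/2)=3/(2\ln2)$. Also $c(\alpha)-1\sim\sqrt{2(1-\alpha)}$ as $\alpha\to1$, and $c(\alpha)\sim1/(\alpha\ln(1/\alpha))$ as $\alpha\to0$.

The strategy of [BF 72], analysed in [Po], draws each new hypothesis with fresh bits. This lets a weak generator steer every draw towards indices that are about to be refuted. Our strategy reads about $\log_2N$ bits at the start, and reads more only after a run of bad luck. It simulates its own behaviour for all $\omega$, and spreads these possible behaviours evenly over the remaining indices. Even spreading is familiar from task systems ([BLS 92], and [CM 24] for finitely many agents). The new ingredient is the rule for reading further bits.

**Procedure $P_z$.** Let $z$ be admissible and rational. A list of $N\ge3$ items is given, and the items are removed one by one, in an order that does not depend on $\omega$. The procedure must hold a remaining item as long as there is one. Put
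$$K=\lceil\log_2N\rceil^2,\qquad T_N=N^{-\alpha},\qquad T_{m-1}=T_m\Big(1+\frac z{m-1}\Big).$$

The procedure keeps a finite set of strings, called **cells**, such that each $\omega$ extends exactly one cell. Each cell $\sigma$ is assigned to a remaining item and has a counter $k(\sigma)\in\{0,\dots,K\}$. Its **type** is the pair $(|\sigma|,k(\sigma))$, and its **weight** is
$$w(\sigma)=2^{-\alpha|\sigma|}z^{k(\sigma)} .$$
At the start the cells are all strings of length $\lceil\log_2N\rceil$. They have counter 0 and are divided among the items as evenly as possible.

When one of $m\ge2$ items is removed, its cells are treated as follows.

1. The counter of each is increased by 1, unless it equals $K$.
2. A cell whose weight now exceeds $T_{m-1}$ is replaced by all its extensions of the least length that makes the weight at most $T_{m-1}$. The extensions inherit its counter.
3. The resulting cells are assigned one by one, each to a remaining item with the fewest cells of that type.

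The item actually held is the one to which the cell of $\omega$ is assigned. A change of this item is called a **move**. All comparisons of weights are decidable, since $\alpha$ and $z$ are rational.

## 2. Proofs

**LEMMA 1.** Fix any order of removal, any generator of rate $\alpha$ with constant $A$, an integer $1\le m\le N$ and a real $k\le K$. The probability that $P_z$ has made at least $k$ moves by the time $m$ items remain is at most
$$C_\alpha\,A\,(\ln N)^4\,N^{1-\alpha}(N/m)^{z-1}z^{-k},$$
where $C_\alpha$ depends only on $\alpha$.

The proof is in Section 3. For $z$ bounded away from 1, the lemma shows that, except with probability $O(A/\ln N)$, the number of moves is at most
$$\frac{(1-\alpha)\ln N+(z-1)\ln(N/m)+5\ln\ln N}{\ln z}.\tag{1}$$
Indeed, (1) is less than $K$ for large $N$, and for bounded $N$ the claim is trivial.

To use $P_z$ as a strategy, take indices as items and remove an item when the values of $f$ refute it, breaking ties by list order. After each value of $f$, print the item held. There are no more mind changes than moves. If the list contains an index of $f$, then $f$ is identified for every $\omega$, since the list is finite and a move occurs exactly when the held item is refuted.

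**PROOF OF THEOREM 1.** Use the list $1,\dots,N$ and a rational admissible $z$ within $1/N$ of the point at which $c(\alpha)$ is attained. For every $m\ge1$, expression (1) is at most $c(\alpha)\ln N+O(\ln\ln N)$. ∎

**PROOF OF THEOREM 3.** Put $H_j=2^{2^j}$. Both strategies work in epochs $j=1,2,\dots$. Each epoch runs the procedure afresh, on a list of length $N_j\ge H_j$, reading the same $\omega$ from its beginning. The course of the epochs does not depend on $\omega$.

In both constructions $\ln N_j=O(2^j)$, and on $\tau_n$ no epoch starts after some epoch $J=O(\ln\ln n)$. Hence $\tau_n$ is always identified. Estimate (1) holds in all epochs $j\ge j_0$, except with probability $O(A2^{-j_0})$. The earlier epochs cost at most a constant depending on $j_0$. Let $j_0$ tend to infinity slowly with $n$. Then it remains only to add up the first two terms of (1), since the third terms and the changes of epoch contribute $O(J^2)$.

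a) In epoch $j$, run the strategy of Theorem 1 on the list $1,\dots,H_j$ until the whole list is refuted. Let $J$ be the first $j$ with $H_j\ge n$. For large $n$,
$$\sum_{j\le J}\ln H_j\le2\ln H_J\le4\ln n,$$
which gives $C=4c(\alpha)$.

b) Fix a rational $\varepsilon\in(0,1]$ and a rational admissible $z$. The list of epoch $j$ contains $\lfloor(H_j/i)^{1+\varepsilon}\rfloor$ copies of each index $i$ not yet refuted. The epoch ends, possibly at once, when fewer than $H_j$ copies remain. Let $J$ be the first $j$ with $H_j^\varepsilon\ge n^{1+\varepsilon}$. On $\tau_n$, epoch $J$ cannot end, because $n$ alone has at least $H_J$ copies.

Let $W$ be the sum of $i^{-1-\varepsilon}$ over the unrefuted indices at the end of epoch $j-1$, and write $H=H_{j-1}$. Counting the remaining copies, the rounding errors for $i\le H$, and the indices $i>H$, we get
$$H^{1+\varepsilon}W\le H+H+H/\varepsilon .$$
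Consequently
$$\ln N_j\le(1+\varepsilon)\ln H_j-\varepsilon\ln H_{j-1}+O(1)=(1+\varepsilon/2)\ln H_j+O(1).$$

During an epoch $j<J$ we have $m\ge H_j$, so
$$\ln(N_j/m)\le\varepsilon(\ln H_j-\ln H_{j-1})+O(1).$$
During epoch $J$ we have $m\ge\lfloor(H_J/n)^{1+\varepsilon}\rfloor$, so
$$\ln(N_J/m)\le(1+\varepsilon)\ln n-\varepsilon\ln H_{J-1}+O(1).$$
For large $n$ these bounds are nonnegative, and their sum is at most $(1+\varepsilon)\ln n+O(J)$. Moreover $\varepsilon\ln H_J\le2(1+\varepsilon)\ln n$. So the sum of $\ln N_j$ over the epochs that are run is at most $(1+\varepsilon)(2+4/\varepsilon)\ln n+O(J)$. We obtain
$$C=(1+\varepsilon)\,\frac{z-1+(1-\alpha)(2+4/\varepsilon)}{\ln z}.$$
Now take $\varepsilon$ and $z-1$ of order $(1-\alpha)^{1/3}$. Such a $z$ is admissible for $\alpha$ near 1. ∎

For the lower bound we diagonalize with finite blocks of functions, as in [Po]. Here a block must also produce a piece of the generator.

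**LEMMA 2.** From a machine $M$ and integers $k\ge1$, $L_0\ge0$, one can compute an integer $L>L_0$ and programs for a block of $N=2^L$ total functions, with indices $N+1,\dots,2N$. Each function is either $f=1^L0^\infty$ or has the form $1^L0^j10^\infty$ with $j\ge1$. At least one of them is $f$.

Suppose that $M$, given $f$, the bound $2N$ and the fair coin, converges with probability 1 to an index of $f$ in this block. Then there are clopen sets $B\neq\emptyset$ and $E$ such that $\nu=\lambda(\,\cdot\mid B)$ satisfies:

a) $\nu[\sigma]=2^{-|\sigma|}$ for $|\sigma|\le k$;

b) $\nu[\sigma]\le2^{-(1-\alpha)k}\,2^{-\alpha|\sigma|}$ for $|\sigma|\ge k$;

c) $\nu(E)\ge1-1/k$, and for each $\omega\in E$ the machine makes at least $(c(\alpha)-1/k)\ln(2N)$ mind changes on $f$.

The proof is in Sections 4 and 5.

**PROOF OF THEOREM 2.** An uninformed strategy is an informed one that ignores its bound. Let $M_1,M_2,\dots$ be an effective list in which every machine occurs infinitely often. Apply Lemma 2 to $M_k$ and $k$, choosing $L_1<L_2<\dots$. Put the blocks at their indices, and put the function $1^\infty$ everywhere else. This defines a computable numbering $\tau$ in which all indices of $1^{L_k}0^\infty$ lie in block $k$.

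Call a machine good if it satisfies the assumption of Theorem 2. For good $M_k$, Lemma 2 gives $B_k$, $E_k$ and $\nu_k$. We choose $k_1<k_2<\dots$ such that all $M_{k_j}$ are good and each good machine occurs infinitely often. Put
$$G_j=B_{k_1}\cap\dots\cap B_{k_j},\qquad \mu_j=\lambda(\,\cdot\mid G_j),$$
where $G_0$ is the whole space. Take $k=k_j$ so large that $G_{j-1}$ and all previously chosen sets $E$ depend only on the first $k$ bits, and
$$\lambda(G_{j-1})\ge\max\{2^{-(1-\alpha)k},\ j/k\}.$$

By a), $B_k$ is independent of the first $k$ bits under $\lambda$. Hence $\mu_j$ agrees with $\mu_{j-1}$ on these bits, and
$$\mu_j\le\nu_k/\lambda(G_{j-1}).$$
By induction, $\mu_j[\sigma]\le2^{-\alpha|\sigma|}$ for every $\sigma$: use the agreement with $\mu_{j-1}$ for $|\sigma|\le k$, and b) for longer strings. By c), $\mu_j(E_{k_j})\ge1-1/j$.

The values $\mu_j[\sigma]$ are eventually constant, so they define a generator $\mu$ of rate $\alpha$ with $A=1$. We have $\mu(E_{k_j})=\mu_j(E_{k_j})\to1$. For a good $M$, take the $j$ with $M_{k_j}=M$, and for each of them an index of $1^{L_{k_j}}0^\infty$. These indices form the required sequence. ∎

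## 3. Proof of Lemma 1

When $m$ items remain, the following two properties hold:

- every cell has weight at most $T_m$;
- for each type, the numbers of cells of this type at any two items differ by at most 1.

Both hold at the start. The first is preserved by step 2, since $T_{m-1}>T_m$. The second is preserved by the removal of an item and by step 3.

Put $y=z^{1/\alpha}$. When $m$ items remain, define
$$\varphi_m=\frac1m\sum_\sigma\frac{w(\sigma)}{T_m},\qquad \psi_m=\frac1m\sum_\sigma\Big(\frac{w(\sigma)}{T_m}\Big)^{1/\alpha},$$
where $\sigma$ ranges over all cells. There are fewer than $2N$ initial cells, so $\varphi_N,\psi_N\le2$.

Consider the removal of one of $m\ge2$ items. If a type has $p$ cells, this item carries at most $p/m+1$ of them. For a fixed counter, the possible weights lie in a geometric progression with ratio $2^{-\alpha}$. So the sum of $w/T_m$, taken once for each type present, is at most
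$$Q=\frac{K+1}{1-2^{-\alpha}} .$$
The same is true of $(w/T_m)^{1/\alpha}\le w/T_m$. Therefore the cells of the removed item satisfy
$$\sum\frac w{T_m}\le\varphi_m+Q,\qquad\sum\Big(\frac w{T_m}\Big)^{1/\alpha}\le\psi_m+Q.\tag{2}$$

We first estimate $\psi_{m-1}$. Since $w(\sigma)^{1/\alpha}=2^{-|\sigma|}y^{k(\sigma)}$, step 1 multiplies this quantity by at most $y$, and step 2 preserves its sum. By (2), the new sum of $w^{1/\alpha}$ over all cells is at most
$$T_m^{1/\alpha}\big((m-1+y)\psi_m+(y-1)Q\big).$$
Bernoulli's inequality and the admissibility of $z$ give
$$(m-1)T_{m-1}^{1/\alpha}\ge(m-1+z/\alpha)T_m^{1/\alpha}\ge(m-1+y)T_m^{1/\alpha}.$$
Hence $\psi_{m-1}\le\psi_m+yQ/m$. It follows that $\psi_m=O(Q\ln N)$ for all $m$.

Next we estimate $\varphi_{m-1}$. By (2), the cells that are not split have total new weight at most
$$T_m\big((m-1+z)\varphi_m+(z-1)Q\big).$$
A cell produced by splitting has weight in $(2^{-\alpha}T_{m-1},T_{m-1}]$, so for such a cell
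$$w/T_{m-1}\le2(w/T_{m-1})^{1/\alpha}.$$
By (2), these cells contribute at most $2y(\psi_m+Q)$ to $\sum w/T_{m-1}$. Since $(m-1)T_{m-1}=(m-1+z)T_m$, we obtain
$$\varphi_{m-1}\le\varphi_m+\frac{zQ}m+\frac{2y(\psi_m+Q)}{m-1}.$$
Thus $\varphi_m=O(Q\ln^2N)=O(\ln^4N)$ for all $m$. The constants depend only on $\alpha$, because $z<e$ and $y<e/\alpha$.

The counter of the cell of $\omega$ is the minimum of $K$ and the number of moves made with $\omega$. So the probability in the lemma is at most
$$\sum_{k(\sigma)\ge k}A\,2^{-\alpha|\sigma|}\le Az^{-k}\sum_\sigma w(\sigma)=Az^{-k}\,mT_m\varphi_m .$$
Finally,
$$T_m\le N^{-\alpha}\exp\Big(z\sum_{j=m}^{N-1}\frac1j\Big)\le N^{-\alpha}(eN/m)^z,$$
so $mT_m\le e^zN^{1-\alpha}(N/m)^{z-1}$. ∎

## 4. Proof of Lemma 2

The exclusion algorithm of [Po] controls the total measure of the sequences $\omega$ on which $M$ does badly. We also need these sequences to be spread over many initial segments, so that they can carry a generator of rate $\alpha$. To control many initial segments at once we use a standard rounding argument (compare [BeF 81]).

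**LEMMA 3.** Let $p_1,\dots,p_g$ be finite measures on a finite set $S$, and let $0<\delta<1$. There is a set $D\subseteq S$ with $|D|\le\delta|S|+g+1$ and $p_j(D)\ge\delta p_j(S)$ for all $j$.

PROOF. Consider the points $x\in[0,1]^S$ such that $\sum_ix_i=\delta|S|$ and $\sum_ix_ip_j(\{i\})=\delta p_j(S)$ for all $j$. They form a polytope containing $(\delta,\dots,\delta)$. A vertex of this polytope has at most $g+1$ fractional coordinates. Let $D$ be its support. ∎

**LEMMA 4.** From $k$ and $L_0$ one can compute rationals $0<s<1$, $u,v>1$, $a,b>0$, a dyadic rational $0<\delta<1$, and positive integers $J$ and $L>L_0$, with $sJ$ and $L/J$ integers, that have the following properties. Put $N=2^L$. Let $R$ be the largest integer with $(1-\delta)^R\ge N^{-1/J}$, and let $q(x)$ be the probability of at least $x\delta R$ successes in $R$ independent trials with success probability $\delta$. Then:

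(i) the number $\kappa=s(1-\alpha-b)-\alpha(1-s)a$ is positive, and $\kappa L/J>k$;

(ii) $q(u)>N^{-a/J}$ and $q(v)>N^{-b/J}$;

(iii) $\delta R\big[((1-s)J-1)u+(sJ-1)v\big]>(c(\alpha)-1/k)\ln(2N)+1$;

(iv) $JR(R+1)<N^{1/J}$.

Lemma 4 is proved in Section 5. Fix these parameters. For $1\le i\le J-2$ put
$$d_i=iL/J,\qquad x_i=\begin{cases}u,& i\ge sJ,\\ v,& i<sJ,\end{cases}\qquad q_i=q(x_i),$$
and let $\beta=(kJR)^{-1}\prod_iq_i$.

**The construction.** All functions of the block start with $1^L0$. After each computation step of the process below, each function receives one more value. This value is 0, except that a function receives a single 1 when its index is **excluded**. If the process ends, all further values are 0. Thus the functions are total and computable whether or not the process ends.

The process keeps the set $S$ of indices not yet excluded, and a clopen set $B$, initially the whole space. It runs through the **stages** $i=J-2,J-3,\dots,1$, in this order. Stage $i$ consists of $R$ **rounds** of the following form.

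1. Simulate $M$ on $f$ with the bound $2N$. Search for a number $t$ and a clopen set $V$ with $\lambda(V)>1-\beta$ such that finitely many computations show that $h_t$ is printed and lies in $S$ for all $\omega\in V$. Give each $\omega\in V$ the label $h_t$, and every other $\omega$ the label $\min S$.
2. Divide $B$ into classes according to the first $d_i$ bits and the number of marks received so far in this stage. There are at most $2^{d_i}R$ classes. Each class $P$ defines a measure on $S$: the mass of an index is the $\lambda$-measure of the part of $P$ with that label. Find, by exhaustive search, a set $D$ as in Lemma 3 for these measures.
3. In each class $P$, **mark** a clopen subset of measure exactly $\delta\lambda(P)$ whose labels lie in $D$. This is possible because $\delta\lambda(P)$ is dyadic. Exclude the indices in $D$.

At the end of stage $i$, keep in $B$ only the sequences marked at least $x_i\delta R$ times during this stage.

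**The set $S$ stays nonempty.** Suppose the $r$-th round of the whole process belongs to stage $i$. Then $r\le(J-1-i)R$, so
$$N(1-\delta)^r\ge N^{(i+1)/J}.$$
This round excludes at most $\delta|S|+(R+1)N^{i/J}$ indices. Hence the ratio $|S|/(N(1-\delta)^r)$, initially 1, falls by at most $(R+1)N^{-1/J}$ per round. By (iv) it stays positive. In particular, $f$ always has an index in the block.

**The process ends.** From now on let $M$ satisfy the assumption of Lemma 2. If a search in step 1 never ended, the current $S$ would be exactly the set of indices of $f$ in the block. Then $\lambda\{h_t\in S\}\to1$ as $t\to\infty$. These events are effectively open, so the search would succeed, a contradiction.

**Properties a) and b).** Fix a string $\sigma$ of length $d_i$ that meets $B$ at the start of stage $i$. Each round marks exactly the fraction $\delta$ of every class. So, within $B\cap[\sigma]$, the number of marks received in the stage has the binomial distribution with parameters $R$ and $\delta$. The stage therefore keeps exactly the fraction $q_i$ of $B\cap[\sigma]$, and also of $B$.

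It follows that stage $i$ does not change $\lambda([\sigma]\mid B)$ when $|\sigma|\le d_i$. For longer strings it multiplies this probability by at most $1/q_i$. For the final set $B$ we get
$$\lambda(B)=\prod_iq_i,\qquad\nu[\sigma]\le2^{-|\sigma|}\prod_{i:\ d_i<|\sigma|}q_i^{-1}.\tag{3}$$

Write $|\sigma|=xL$, so that $2^{-\alpha|\sigma|}=N^{-\alpha x}$. By (i), $0<\kappa\le1-\alpha-b<1$ and $L/J>k$. There are three cases.

1) $x\le1/J$. No stage changes the probability of $[\sigma]$, so $\nu[\sigma]=2^{-|\sigma|}$. This proves a), and also b) in this range.

2) $1/J\le x\le s$. The product in (3) has at most $xJ$ factors, all with $x_i=v$. By (ii),
$$\nu[\sigma]\le N^{-x(1-b)}\le N^{-\alpha x-\kappa/J}.$$

3) $x>s$. Case 2, applied to the prefix of length $sL$, and formula (3) give respectively
$$\nu[\sigma]\le N^{-s(1-b)},\qquad\nu[\sigma]\le N^{-x+sb+(1-s)a}.$$
Raise these inequalities to the powers $1-\alpha$ and $\alpha$, and multiply them. The result is $\nu[\sigma]\le N^{-\alpha x-\kappa}$.

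Since $N^{-\kappa/J}<2^{-k}$, property b) follows.

**Property c).** Let $E$ be the intersection of the final $B$ with the sets $V$ of all rounds. Then
$$\nu(E)\ge1-JR\beta/\lambda(B)=1-1/k.$$
Whenever a sequence $\omega\in E$ is marked, $M$ with this $\omega$ has printed a hypothesis from the current set $D$. The sets $D$ of different rounds are disjoint. So $M$ prints at least $\sum_ix_i\delta R$ different hypotheses. This sum is the left side of (iii), and the number of mind changes is at least the number of different hypotheses minus 1. ∎

## 5. Choice of the Parameters

**PROOF OF LEMMA 4.** Write $c=c(\alpha)$. We first find reals $0<s\le1$ and $u,v>1$ such that
$$(1-s)u+sv=c,\qquad s\,(1-\alpha-I(v))=\alpha(1-s)I(u).\tag{4}$$

If $\alpha\ge\alpha_0$, take $s=1$ and $u=v=c$.

If $\alpha<\alpha_0$, take $v=z_*$ and $u=v^{1/\alpha}=v/\alpha$. Since $c\ln v=v-\alpha$, we have
$$\alpha I(u)=(u-c)\ln v,\qquad1-\alpha-I(v)=(c-v)\ln v .$$
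The first quantity is positive because $u>1$, and the second because $\alpha<\alpha_0$. Thus $v<c<u$. The number $s\in(0,1)$ with $s(c-v)=(1-s)(u-c)$ satisfies both equations in (4).

In either case, decrease $v$ slightly. The left side of the second equation becomes strictly larger than the right side. By continuity there are rationals $0<s<1$, $u,v>1$, $a>I(u)$, $b>I(v)$ with
$$\kappa>0,\qquad(1-s)u+sv>c-1/k .$$

Put $\gamma=-\ln(1-\delta)$, so that $R=\lfloor\ln N/(J\gamma)\rfloor$. For fixed $\delta$ and $1<x<1/\delta$, the standard large deviation estimate for the binomial distribution gives
$$\lim_{R\to\infty}\frac{-\ln q(x)}R=x\delta\ln x+(1-x\delta)\ln\frac{1-x\delta}{1-\delta}.$$
As $\delta\to0$, the right side divided by $\gamma$ tends to $I(x)$, and $\delta/\gamma\to1$. So we can fix a dyadic $\delta$ so small that (ii) holds for every fixed $J$ and all large $L$, and
$$\frac\delta\gamma\big((1-s)u+sv\big)>c-\frac1k .$$

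Next fix $J$, with $sJ$ an integer, so large that
$$\frac\delta\gamma\Big((1-s)u+sv-\frac{u+v}J\Big)>c-\frac1k .$$
Then (iii) holds for all large $L$. So do (i) and (iv), since $R=O(L)$. Take for $L$ a large multiple of $J$.

Suitable parameters therefore exist. Conditions (i)–(iv) are strict inequalities between computable reals, so the parameters can be found by search. ∎

**Concluding remark.** With a fair coin, knowing a bound on the index does not affect the leading constant. For generators of rate $\alpha$, Theorems 1 and 2 determine the constant for informed strategies. For uninformed strategies we have only the bounds of Theorems 2 and 3, and whether their constant exceeds $c(\alpha)$ remains open.
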